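\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\tp}{\intercal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bSi}{\bm{\Sigma}}
\newcommand{\bL}{\bm{\Lambda}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bff}{\bm{f}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bmm}{\bm{m}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
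\newcommand{\by}{\bm{y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A mesoscopic cavity method and the Parisi formula at every sublinear rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean field spin glasses whose configurations are $N\times M$ matrices with rows drawn from a general bounded prior. They include mixed even $p$-spin models with vector spins and confined self-overlap, and symmetric matrix factorization with a mismatched prior, signal strength, rank or temperature. We prove that the free entropy is within $C(M/N)^{1/34}$ of its rank-$M$ Parisi formula, with $C$ independent of $M$ and $N$. Replica symmetry breaking theory therefore remains exact whenever $M=\mathrm{o}(N)$, and this range is optimal. For symmetric i.i.d.\ priors we evaluate the growing-rank limit. It is a scalar Parisi formula, but in general it is not the rank-one formula. The proof rests on a dimension-free synchronization theorem for overlap matrices and on a cavity method that adds blocks of more than $M$ rows at a time.
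\end{abstract}

\section{Introduction}\label{s1}

In many problems of inference and statistical mechanics, the unknown is a large matrix. Mean field theory views such a matrix as $N$ spins with $M$ components each, and it gives exact answers when $M$ is fixed and $N\to\infty$. How large can $M$ be before these answers become wrong?

Barbier, Ko and Rahman \cite{BKR} examined this question for the \textit{spiked Wigner model}
\[
\bm{Y}=\sqrt{\frac{\lambda_0}{N}}\bX_0\bX_0^\tp+\bZ,
\]
where $\bX_0\in\R^{N\times M_0}$ is a signal and $\bZ$ is a symmetric Gaussian matrix with variance $1$ off the diagonal and $2$ on it. Suppose that a statistician postulates a rank $M$, a signal strength $\lambda$ and a prior $P$ for the rows. At inverse temperature $\beta$, she samples $\bX\in\R^{N\times M}$ from the measure proportional to
\begin{equation}\label{posterior}
\exp\Big(-\frac\beta4\big\lVert\bm{Y}-\sqrt{\lambda/N}\,\bX\bX^\tp\big\rVert^2\Big)\,\de P^{\otimes N}(\bX),
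\end{equation}
where $\lVert\cdot\rVert$ is the Frobenius norm. If $\beta=1$ and all her postulates are correct, the problem is \textit{Bayes-optimal} and replica symmetry holds. Otherwise \eqref{posterior} is a spin glass in which replica symmetry may break.

We work with a larger class of models. Fix a polynomial $\xi(r)=\sum_{p\in\{2,4,\dots\}}\beta_p^2r^p$ and, with i.i.d.\ standard Gaussian coefficients, let
\[
g_N(\bx):=\sum_p\beta_pN^{-(p-1)/2}\sum_{i_1,\dots,i_p\le N}g_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad G_N(\bX):=\sum_{c=1}^Mg_N(\bX^c),
\]
where $\bX^c$ is column $c$ of $\bX$. Write $\bR_{11}=\bX^\tp\bX/N$ for the \textit{self-overlap} and $\bR_{10}=\bX^\tp\bX_0/N$. Given $\kappa\ge0$ and a confining function $V$, the \textit{Hamiltonian} and the \textit{free entropy} are
\begin{align}
H_N(\bX)&:=G_N(\bX)+\frac{\kappa N}{2}\lVert\bR_{10}\rVert^2-NV(\bR_{11}),\label{Ham}\\
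F_{N,M}&:=\frac{1}{NM}\E\ln Z_{N,M},\qquad Z_{N,M}:=\int e^{H_N(\bX)}\,\de P^{\otimes N}(\bX).\nonumber
\end{align}
The measure \eqref{posterior} corresponds to
\[
\xi(r)=\tfrac12\beta^2\lambda r^2,\qquad\kappa=\beta\sqrt{\lambda\lambda_0},\qquad V(\bSi)=\tfrac14\beta\lambda\lVert\bSi\rVert^2.
\]
Taking $\kappa=0$ gives the mixed even $p$-spin model with vector spins.

At fixed rank these models are well understood. The Parisi formula is due to Guerra and Talagrand \cite{Guerra,Talagrand} for Ising spins and to Panchenko \cite{PPotts,PVS} for Potts and vector spins. Mismatched inference and related planted models were treated in \cite{CCM22,GKKZ,ChenIssa}. More recently, Aronow and Lopatto \cite{AL} obtained quantitative Parisi formulas for the Sherrington--Kirkpatrick model, and non-convex models with a fixed number of species or spin components have been solved; see \cite{BM,CHI,CCM26} and references therein.

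Results at growing rank rely on special structure. Husson and Ko \cite{HK} reach $M=\mathrm{o}(N)$ for rotationally invariant quadratic models, by means of spherical integrals. In the Bayes-optimal setting, Reeves \cite{Reeves} allows $M$ to be a small power of $N$, and \cite{BKR} proves a reduction to rank one for $M=\mathrm{o}(\sqrt{\ln N})$. The authors of \cite{BKR} propose their multiscale cavity method as a route to growing-rank versions of vector spin glasses and of mismatched inference; see their introduction and Remark~2.10. To our knowledge, no Parisi formula at growing rank has been proved for a general prior.

We carry out this program in the optimal range. Theorem~\ref{thm1} bounds the error in the Parisi formula by a power of $M/N$, at every temperature and with no symmetry or product structure imposed on $P$. Theorem~\ref{thm2} then shows what becomes of the rank-one reduction of \cite{BKR} under mismatch. A scalar formula survives, but it describes one column coupled to arbitrarily many columns of the signal.

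The known proofs at fixed rank do not carry over directly. Panchenko's proof synchronizes the entries of the overlap matrix through ultrametricity and compactness, which gives no control on the dimension. The quantitative approach of \cite{AL,BM}, in the form presented in \cite{CCM26}, uses a symmetry group that acts transitively on configurations. One can create such a group by fixing the empirical law of the rows, but when $M\gg\ln N$ this law typically carries almost all of the entropy.

Our proof follows the Aizenman--Sims--Starr scheme \cite{ASS}. From Mourrat \cite{Mourrat} we take two ideas: coupling the system to a Ruelle cascade with equally spaced parameters, and obtaining concentration at a point where a smooth function touches the free entropy. Synchronization with such a cascade is also studied in \cite{EK}, and the martingale of conditional means that we use also appears in \cite{AL,BM}. The new ingredients are a proof of matrix synchronization from three-replica identities, with constants independent of $M$, and a cavity step at an intermediate scale between $M$ and $N$.

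\section{Setting and main results}\label{s2}

\subsection{The growing-rank model and the Parisi potential}\label{s2.1}

We write $\bA\cdot\bB=\Tr\bA^\tp\bB$, and $\cS_M$ for the set of positive semidefinite $M\times M$ matrices whose diagonal entries are at most $1$. For a matrix $\bA$, let $\xi(\bA)=\sum_{c,c'}\xi(\bA_{cc'})$, let $\xi'(\bA)$ be defined entrywise, and let $\theta(\bA)=\bA\cdot\xi'(\bA)-\xi(\bA)$. With $\bR_{12}=\bX_1^\tp\bX_2/N$, we have $\E\,G_N(\bX_1)G_N(\bX_2)=N\xi(\bR_{12})$.

A \textit{path} with $k\ge1$ levels is a sequence $\pi=(\bQ_0\preceq\dots\preceq\bQ_k)$ in $\cS_M$. We attach to it
\[
\zeta:=\frac1{k+1},\qquad\zeta_l:=l\zeta,\qquad\bq_l:=\xi'(\bQ_l),\qquad\bq_{-1}:=0.
\]
By the Schur product theorem, $\bq_l\succeq\bq_{l-1}$. Let $\bm{z}_l\sim\cN(0,\bq_l-\bq_{l-1})$ be independent, and let $\bx_0$ be an independent copy of a row of $\bX_0$. For symmetric $\bL\in\R^{M\times M}$ and for $\bS\in\R^{M\times M_0}$, define
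\begin{align}
\cX_k&:=\ln\int\exp\Big(\bx\cdot\Big(\sum_{l=0}^k\bm{z}_l+\kappa\bS\bx_0\Big)+\bx^\tp\big(\bL-\tfrac12\bq_k\big)\bx\Big)\,\de P(\bx),\nonumber\\
\cX_{l-1}&:=\frac1{\zeta_l}\ln\E_le^{\zeta_l\cX_l},\qquad1\le l\le k,\label{recursion}
\end{align}
where $\E_l$ integrates over $\bm{z}_l$. Set $\psi(\pi,\bL,\bS):=\E\cX_0$. The rank-$M$ \textit{Parisi potential} is
\begin{align*}
\cP(\bSi,\bS;\pi,\bL)&:=\psi(\pi,\bL,\bS)-\bL\cdot\bSi+\frac\zeta2\sum_{l=0}^k\theta(\bQ_l)+\cU(\bSi,\bS),\\
\cU(\bSi,\bS)&:=\frac12\xi(\bSi)-V(\bSi)-\frac\kappa2\lVert\bS\rVert^2,
\end{align*}
and the Parisi formula is the $N$-independent quantity
\begin{equation}\label{phiM}
\phi_M:=\frac1M\sup_{\bSi\in\cS_M,\,\bS}\ \inf_{\pi,\bL}\ \cP(\bSi,\bS;\pi,\bL).
\end{equation}
The infimum includes the number of levels.

\begin{theorem}[Parisi formula, uniformly in the rank]\label{thm1}
Assume that, for some $K\ge1$:
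\begin{enumerate}[label=\upshape(H\arabic*),ref=(H\arabic*)]
\item\label{H1} $P$ is a probability measure on $[-1,1]^M$ with $\lVert\int\bx\bx^\tp\de P\rVert^2\le KM$.
\item\label{H2} $M_0\le KM$, and the rows of $\bX_0$ are i.i.d.\ with independent centered entries in $[-1,1]$.
\item\label{H3} $|V(0)|\le KM$ and, for all $\bSi,\bSi'\in\cS_M$,
\begin{gather*}
V(\bSi)\ge\lVert\bSi\rVert^2/K-KM,\\
|V(\bSi)-V(\bSi')|\le K\big(\sqrt M+\lVert\bSi\rVert+\lVert\bSi'\rVert\big)\lVert\bSi-\bSi'\rVert.
\end{gather*}
\end{enumerate}
Then there is $C=C(K,\xi,\kappa)$ such that, for all $N\ge M\ge1$,
\[
|F_{N,M}-\phi_M|\le C\Big(\frac MN\Big)^{1/34}.
\]
In particular, $F_{N,M}-\phi_M\to0$ whenever $M=\mathrm{o}(N)$ and $K,\xi,\kappa$ are fixed.
\end{theorem}

Some comments on the statement are in order.
\begin{enumerate}
\item Bounded supports reduce to $[-1,1]$ by rescaling. The coordinates under $P$ may be dependent, and \ref{H1} holds as soon as the second moment matrix has bounded operator norm.

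\item Hypothesis \ref{H3} keeps $\lVert\bR_{11}\rVert^2$ of order $M$. It holds for \eqref{posterior} at every temperature. It holds for the soft constraint $V=\tau\lVert\cdot-\bSi_0\rVert^2$ when $\tau>0$ and $\lVert\bSi_0\rVert^2=\mathrm{O}(M)$. It also holds for the usual self-overlap correction $V=\xi/2$ of \cite{Chen,Mourrat} when $\beta_2\ne0$. The choice $V=0$ is not covered unless the support of $P$ already bounds $\lVert\bR_{11}\rVert^2$ by $\mathrm{O}(M)$.

\item In the Bayes-optimal case, $\phi_M=\lim_NF_{N,M}$ is the rank-$M$ replica symmetric formula of \cite{LM}. Combined with \cite[Theorem~2.6]{BKR}, this extends the main theorem of \cite{BKR} to all $M=\mathrm{o}(N)$, with its other hypotheses unchanged.

\item We have not optimized the exponent $1/34$. The range $M=\mathrm{o}(N)$ cannot be enlarged, by Proposition~\ref{propex} below. Evenness of $\xi$ enters the proof only through the convexity needed for the upper bound.
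\end{enumerate}

\subsection{A scalar formula for factorized priors}\label{s2.2}

Let $P_X$ and $P_0$ be symmetric probability measures on $[-1,1]$, and let $\nu>0$. Suppose that
\begin{equation}\label{iid}
P=P_X^{\otimes M},\qquad\text{the entries of $\bX_0$ are i.i.d.\ with law $P_0$},\qquad V(\bSi)=\frac\nu2\lVert\bSi\rVert^2.
\end{equation}
Denote by $\phi_{1,d}$ the value of \eqref{phiM} for $M=1$ and $M_0=d$. This is a Parisi formula for scalar spins in the random field $\kappa(s_1x_{0,1}+\dots+s_dx_{0,d})$, optimized over $s\in\R^d$. The rank-one formula is $\phi_{1,1}$.

\begin{theorem}[Scalar reduction under mismatch]\label{thm2}
Assume \eqref{iid} and $M_0=M$. If $M\to\infty$ and $M=\mathrm{o}(N)$, then
\[
\lim_{N\to\infty}F_{N,M}=\phi_\infty:=\sup_{d\ge1}\phi_{1,d}.
\]
Let $\rho$ be the variance of $P_0$ and $\langle\,\cdot\,\rangle$ the Gibbs average for \eqref{Ham}. At every $(\kappa,\nu)\in(0,\infty)^2$ where the convex function $\phi_\infty$ is differentiable,
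\[
\lim_{N\to\infty}\frac{1}{N^2M}\E\big\langle\lVert\bX\bX^\tp-\bX_0\bX_0^\tp\rVert^2\big\rangle=\rho^2-4\partial_\kappa\phi_\infty-2\partial_\nu\phi_\infty.
\]
\end{theorem}

A single column facing $d$ spikes is a Hopfield model with additional Gaussian couplings, as in \cite{CM}. Under mismatch it may prefer a mixture of spikes to a single one. Theorem~\ref{thm2} says that $M$ mutually repelling columns can all use their preferred mixture, even though only $M$ spikes are available. The following examples, proved in Appendix~\ref{appA}, show that both theorems have the right form.

\begin{proposition}[Two examples]\label{propex}
Assume \eqref{iid} with $M_0=M$ and $P_X$ uniform on $\{-1,1\}$.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $\xi=0$, $\kappa=0$ and $\nu=2$, there is $c>0$ such that $\phi_M-F_{N,M}\ge cM/N$ for all $N\ge M\ge1/c$.
\item If $P_0=\frac34\delta_0+\frac18(\delta_1+\delta_{-1})$, then for any fixed $M,\xi,\nu$ we have $\phi_M<\phi_\infty$ for all sufficiently large $\kappa$.
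\end{enumerate}
\end{proposition}

\subsection{Bounding the free entropy by interpolation and by the mesoscopic cavity method}\label{s2.3}

We compare $F_{N,M}$ with a regularized version of \eqref{phiM}. For $B,T\ge1$, set
\begin{align*}
\cP_T(\bSi,\bS)&:=\inf_{\pi,\bL}\Big\{\cP(\bSi,\bS;\pi,\bL)+\frac{\lVert\bL\rVert^2}{4T}\Big\},\\
\cD_B&:=\big\{(\bSi,\bS):\bSi\in\cS_M,\ \lVert\bSi\rVert^2\le BM,\ \lVert\bS\bS^\tp\rVert^2\le BM\big\}.
\end{align*}
Until the end of Section~\ref{s4} we assume \ref{H1}--\ref{H3} and $N\ge M$. The letter $C$ denotes constants that depend only on $K,\xi,\kappa$, and on $B$ when $B$ is present.

\begin{proposition}[Free entropy upper bound]\label{propU}
There is $B_0=B_0(K,\xi,\kappa)\ge1$ such that, for all $T\ge1$,
\[
F_{N,M}\le\frac1M\sup_{\cD_{B_0}}\cP_T+C\Big(\frac MN\Big)^{1/3}+\frac{TM}{N}.
\]
\end{proposition}

\begin{proposition}[Free entropy lower bound]\label{propL}
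Let $B\ge1$, let $k\ge4K$ be an integer, and let $T=k^{3/2}$. If $N\ge k^{17}M$, then
\[
F_{N,M}\ge\frac1M\sup_{\cD_B}\cP_T-Ck^{-1/2}.
\]
\end{proposition}

The lower bound is the main difficulty. We can only show that $\bR_{12}$ is within $\mathrm{o}(\sqrt M)$ of a path in Frobenius norm. A single cavity row tests this error against a rank-one matrix of norm $M$, and the resulting bound is too large. A block of $b\gg M$ rows tests it against the overlap of the block, whose norm is of order $\sqrt M$. This is why we add blocks.

Adding a block changes the logarithm of the partition function by an amount of order $bM$, so concentration in the old system does not automatically pass to the new one. We resolve this by choosing the perturbation parameters as maximizers of a penalized free entropy. The quadratic bound at a maximizer survives any change of size $\mathrm{o}(NM)$.

Finally, we need concentration in about $M^2$ directions at once. The union bound has entropy of order $M^2$, while deviations have speed $NM$. This is the origin of the condition $M=\mathrm{o}(N)$.

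\section{Prerequisites: Cascades, interpolation and synchronization}\label{s3}

\subsection{Standard estimates}\label{s3.1}

Let $\lVert\bA\rVert_4=\lVert\bA^\tp\bA\rVert^{1/2}$ be the Schatten $4$-norm. H\"older's inequality gives $\lVert\bA\bB\rVert\le\lVert\bA\rVert_4\lVert\bB\rVert_4$, and $\lVert\bA\rVert\le M^{1/4}\lVert\bA\rVert_4$ if $\bA$ has rank at most $M$. In particular, $\lVert\bS\rVert^2\le CM$ on $\cD_B$. For matrices with entries in $[-1,1]$,
\begin{equation}\label{xilip}
\begin{gathered}
\lVert\xi'(\bA)-\xi'(\bB)\rVert\le C\lVert\bA-\bB\rVert,\\
|\xi(\bA)-\xi(\bB)|+|\theta(\bA)-\theta(\bB)|\le C(\lVert\bA\rVert+\lVert\bB\rVert)\lVert\bA-\bB\rVert.
\end{gathered}
\end{equation}

Define
\[
\cL:=1+N^{-1/2}\sup_{\lVert\bx\rVert^2\le N}\lVert\nabla g_N(\bx)\rVert+N^{-1/2}\lVert\bX_0\rVert_{\mathrm{op}}.
\]
The usual net bounds for random matrices and tensors \cite{Vershynin} give $\E\cL^4\le C$ and $\pP(\cL>C_0)\le e^{-N}$ for a constant $C_0$. If all columns of $\bX$ and $\bX'$ have norm at most $\sqrt N$, then
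\begin{equation}\label{Glip}
|G_N(\bX)-G_N(\bX')|\le\cL\sqrt{NM}\,\lVert\bX-\bX'\rVert.
\end{equation}
Moreover, $\bR_{10}\bR_{10}^\tp\preceq\cL^2\bR_{11}$ and $\int\lVert\bR_{11}\rVert^2\de P^{\otimes N}\le KM+M^2/N$. With \ref{H3} and Jensen's inequality, these bounds yield
\begin{equation}\label{apriori}
H_N(\bX)\le C\cL^2NM-\frac NK\lVert\bR_{11}\rVert^2,\qquad|\ln Z_{N,M}|\le C\cL^2NM.
\end{equation}

We next recall the \textit{Ruelle cascade} with $k$ levels. Consider the rooted tree with leaves $\alpha\in\N^k$. The children of each vertex of depth $l-1$ are labelled by the points of an independent Poisson process on $(0,\infty)$ with intensity $\zeta_lu^{-1-\zeta_l}\de u$. Let $w_\alpha$ be the product of the labels leading to $\alpha$, and let $v_\alpha=w_\alpha/\sum_{\alpha'}w_{\alpha'}$.

In a \textit{cascade system}, every vertex also carries an independent mark whose law depends only on its depth. We are given a finite measure $\mu$ and a Hamiltonian $H(\sigma,\alpha)$ that depends on $\alpha$ through the marks $\omega_0,\dots,\omega_k$ leading to $\alpha$. In all our systems $H$ is affine in the marks, with bounded coefficients. The marks are Gaussian, except that the root mark also contains the signal. The Gibbs measure on pairs $(\sigma,\alpha)$ is proportional to $v_\alpha e^H\de\mu$, and $\langle\,\cdot\,\rangle$ averages over independent replicas from it. Let $\ell_{12}\in\{0,\dots,k\}$ be the depth of the last common ancestor of $\alpha_1$ and $\alpha_2$.

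Set $\cX_k=\ln\int e^H\de\mu$ and define $\cX_l$ by \eqref{recursion}, with $\E_l$ integrating over $\omega_l$. We use three classical facts; see \cite{BS} and \cite[Chapter~2]{PBook}.
\begin{enumerate}[label=(C\arabic*),ref=(C\arabic*)]
\item\label{C1} Let $\widehat Z=\sum_\alpha w_\alpha\int e^H\de\mu$. Given $\omega_0$, the variable $\ln\widehat Z-\cX_0$ has the law of $\ln\sum_\alpha w_\alpha$. Hence the free entropy $\E\ln\sum_\alpha v_\alpha\int e^H\de\mu$ of the system equals $\E\cX_0$.
\item\label{C2} Under $\E\langle\,\cdot\,\rangle$, the array $(\ell_{ij})$ has the same law as for $H=0$. Given this array, the marks on the tree spanned by the replicas form a branching Markov chain. The root mark keeps its original law, and the transition at depth $l$ has density $e^{\zeta_l(\cX_l-\cX_{l-1})}$. Given the marks, the $\sigma_i$ are independent with laws $e^{H-\cX_k}\de\mu$.
\item\label{C3} We have $\pP(\ell_{12}=l)=\zeta$ and $\pP(\ell_{13}=l\mid\ell_{12})=\frac12(\zeta+\one_{\ell_{12}=l})$.
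\end{enumerate}
The first two facts come from the Poisson marking theorem: multiplying the labels by $e^{\cX_l-\cX_{l-1}}$ gives a Poisson process with the same law and with independent tilted marks. If a system splits into components with independent marks, then each $\cX_l$ is a sum. The free entropies then add, and the components of one replica are independent under $\E\langle\,\cdot\,\rangle$.

Given a path, $\bW^\alpha$ denotes the sum along $\alpha$ of matrix marks whose rows are independent copies of $\bm{z}_l$ at depth $l$. Thus
\[
\E(\bW^{\alpha_1}\cdot\bX_1)(\bW^{\alpha_2}\cdot\bX_2)=\bq_{\ell_{12}}\cdot\bX_1^\tp\bX_2.
\]

\begin{lemma}[Uniform fluctuations]\label{lemfluc}
Consider $m$ cascade systems on one probability space. Suppose that the root mark consists of $\bX_0$ and an independent standard Gaussian vector, and that the gradient of each Hamiltonian in the root mark has norm at most $s$. Then
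\[
\E\max_{i\le m}\big(\ln\widehat Z_i-\E\ln\widehat Z_i\big)\le Cs\sqrt{\ln(2m)}+Ck\ln(2m).
\]
For systems without a cascade, the second term may be dropped and absolute values may be inserted.
\end{lemma}

\begin{proof}
The recursion preserves convexity and Lipschitz constants, so $\cX_0$ is a convex $s$-Lipschitz function of the root mark. Gaussian concentration and Talagrand's inequality for convex functions of independent bounded variables \cite{Vershynin} show that $\cX_0-\E\cX_0$ is sub-Gaussian with variance proxy $Cs^2$. This gives the first term.

The sum $\sum_\alpha w_\alpha$ is a constant multiple of a positive $\zeta$-stable variable $A$, with $\E A^t=\Gamma(1-t/\zeta)/\Gamma(1-t)$ for $t<\zeta$. Thus $\E\ln A\ge0$ and $\E A^{\zeta/2}\le\Gamma(1/2)<2$. By \ref{C1} and the exponential moment bound for a maximum, the centered variables $\ln\widehat Z_i-\cX_{0,i}$ contribute at most $(2/\zeta)\ln(2m)$.
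\end{proof}

\subsection{Free entropy upper bound: Guerra interpolation}\label{s3.2}

\begin{proof}[\textbf{Proof of Proposition \ref{propU}}]
On the event $\{\cL\le C_0\}$, \eqref{apriori} shows that, for a large constant $B'$, configurations with $\lVert\bR_{11}\rVert^2>B'M$ contribute at most half of $Z_{N,M}$. All other configurations satisfy $(\bR_{11},\bR_{10})\in\cD_{B_0}$ with $B_0=C_0^4B'$.

Let $\delta=\sqrt{M/N}$, and choose a $\delta\sqrt M$-net $\cN\subset\cD_{B_0}$ with $\ln|\cN|\le CM^2\ln(2/\delta)$. For $(\bSi,\bS)\in\cN$, set $\Omega=\{\lVert\bR_{11}-\bSi\rVert\le\delta\sqrt M\}$ and
\[
Z(\bSi,\bS):=\int_\Omega\exp\Big(G_N(\bX)-\frac N2\xi(\bR_{11})+\kappa N\bS\cdot\bR_{10}\Big)\de P^{\otimes N}.
\]
Discard the points for which $\Omega$ is a null set. We have
\[
\lVert\bR_{10}\rVert^2=2\bS\cdot\bR_{10}-\lVert\bS\rVert^2+\lVert\bR_{10}-\bS\rVert^2.
\]
Hence \ref{H3} and \eqref{xilip} give, on $\{\cL\le C_0\}$,
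\begin{equation}\label{cover}
Z_{N,M}\le2e^{C\delta NM}\sum_{\cN}e^{N\cU(\bSi,\bS)}Z(\bSi,\bS).
\end{equation}

Fix a point of $\cN$ and a path. Let $\varphi(t)$ be the free entropy of the cascade system on $\Omega$ with Hamiltonian
\[
\sqrt t\,G_N(\bX)-\frac{tN}2\xi(\bR_{11})+\sqrt{1-t}\,\bW^\alpha\cdot\bX-\frac{(1-t)N}2\bq_k\cdot\bR_{11}+\kappa N\bS\cdot\bR_{10}.
\]
Gaussian integration by parts, convexity of $\xi$ and \ref{C3} give
\[
\varphi'(t)=-\frac N2\E\big\langle\xi(\bR_{12})-\bq_{\ell_{12}}\cdot\bR_{12}\big\rangle\le\frac{N\zeta}2\sum_l\theta(\bQ_l).
\]
On $\Omega$, for every $\bL$,
\[
|\bL\cdot(\bR_{11}-\bSi)|\le\delta\sqrt M\lVert\bL\rVert\le\frac{\lVert\bL\rVert^2}{4T}+T\delta^2M.
\]
We use this to insert $\bL$ in the exponent at $t=0$, and then remove the restriction to $\Omega$. The rows decouple, so
\[
\varphi(0)\le N\Big(\psi(\pi,\bL,\bS)-\bL\cdot\bSi+\frac{\lVert\bL\rVert^2}{4T}+T\delta^2M\Big).
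\]
Optimizing over $\pi$ and $\bL$ gives
\[
N\cU(\bSi,\bS)+\E\ln Z(\bSi,\bS)\le N\cP_T(\bSi,\bS)+T\delta^2NM.
\]

On $\Omega$, the squared gradient of the exponent of $Z(\bSi,\bS)$ in the Gaussian coefficients and in $\bX_0$ is
\[
N\xi(\bR_{11})+\kappa^2\lVert\bX\bS\rVert^2\le CN\lVert\bR_{11}\rVert^2+\kappa^2N\lVert\bR_{11}\rVert\lVert\bS\bS^\tp\rVert\le CNM.
\]
Lemma~\ref{lemfluc} therefore gives
\[
\E\max_\cN|\ln Z(\bSi,\bS)-\E\ln Z(\bSi,\bS)|\le CNM\delta\sqrt{\ln(2/\delta)}.
\]
Take logarithms in \eqref{cover} and average conditionally on $\{\cL\le C_0\}$. By \eqref{apriori}, this conditioning changes $F_{N,M}$ by at most $Ce^{-N/2}$. The proposition follows because $\delta\sqrt{\ln(2/\delta)}\le C\delta^{2/3}$.
\end{proof}

\subsection{Dimension-free synchronization of the overlap matrix}\label{s3.3}

Consider a cascade system in which each configuration contains a matrix $\bX\in\R^{n\times M}$ with $\bX^\tp\bX=n\bSi$, for a fixed $\bSi$. The overlaps $\bR_{ij}=\bX_i^\tp\bX_j/n$ lie in the symmetric convex set
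\[
\cB:=\{\bSi^{1/2}\bA\bSi^{1/2}:\lVert\bA\rVert_{\mathrm{op}}\le1\}.
\]
So does every $\bQ$ with $0\preceq\bQ\preceq\bSi$. Each $\bff\in\cB$ satisfies $\lVert\bff\rVert\le\lVert\bSi\rVert$.

For one replica under $\E\langle\,\cdot\,\rangle$, let $\cF_l$ be generated by its marks $\omega_0,\dots,\omega_l$. The conditional means $\bmm_l:=\E[\bX\mid\cF_l]$ form a martingale, and $\bmm_l^\tp\bmm_l\preceq n\bSi$. By \ref{C2},
\begin{equation}\label{levelmean}
\E[\bR_{12}\mid\ell_{12}=l]=\frac1n\E\,\bmm_l^\tp\bmm_l.
\end{equation}
These matrices increase with $l$ and lie between $0$ and $\bSi$.

The hypothesis of the next result is an approximate three-replica identity of Ghirlanda--Guerra type \cite{GG}.

\begin{theorem}[Synchronization]\label{thmsync}
Let $0\preceq\bQ_0\preceq\dots\preceq\bQ_k\preceq\bSi$. Suppose that, for every $l$ and every measurable $\cB$-valued function $\bff$ of $(\bR_{12},\ell_{12})$,
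\begin{equation}\label{GGid}
\Big|\E\Big\langle\bff\cdot\Big(\bR_{12}\one_{\ell_{12}\ge l}-2\bR_{13}\one_{\ell_{13}\ge l}+\zeta\sum_{i\ge l}\bQ_i\Big)\Big\rangle\Big|\le\epsilon.
\end{equation}
Then
\[
\E\big\langle\lVert\bR_{12}-\bQ_{\ell_{12}}\rVert^2\big\rangle\le18\zeta\lVert\bSi\rVert^2+20\epsilon/\zeta^2.
\]
\end{theorem}

\begin{proof}
In this proof $\E$ includes the Gibbs average. Put
\[
\widetilde\bR_{1i}:=\bR_{1i}-\bQ_{\ell_{1i}},\qquad\bA_l:=\frac1n\bX^\tp\bmm_l-\bQ_l.
\]
We show that the $\bA_l$ are almost orthogonal to each other and yet vary slowly with $l$. This forces them to be small.

\textit{Step 1: centering.} By \ref{C2}, the law of $\bR_{12}$ given $(\ell_{12},\ell_{13})$ depends only on $\ell_{12}$. Hence \ref{C3} gives
\[
\E\big[\bff\,(\one_{\ell_{12}=l}-2\,\one_{\ell_{13}=l}+\zeta)\big]=0.
\]
Subtract \eqref{GGid} at $l+1$ from \eqref{GGid} at $l$, noting that the expression vanishes at $k+1$. We obtain
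\begin{equation}\label{GGc}
\big|\E\big[\bff\cdot\big(\widetilde\bR_{12}\one_{\ell_{12}=l}-2\widetilde\bR_{13}\one_{\ell_{13}=l}\big)\big]\big|\le2\epsilon.
\end{equation}

\textit{Step 2: distinct levels.} Take $\bff=\frac12\widetilde\bR_{12}\one_{\ell_{12}=i}$ with $i\ne l$. The event $\{\ell_{12}=i,\ell_{13}=l\}$ has probability $\zeta^2/2$. Given this event and the marks and configuration of the first replica, $\bX_2$ and $\bX_3$ are independent with means $\bmm_i$ and $\bmm_l$. Therefore
\begin{equation}\label{orth}
|\E\,\bA_i\cdot\bA_l|\le4\epsilon/\zeta^2.
\end{equation}

\textit{Step 3: slow variation.} For $l<k$, let $\bd_l=\bmm_{l+1}-\bmm_l$, and set $\bB=\sum_l\bd_l\bd_l^\tp$. We have $\bd_l^\tp\bd_l\preceq4n\bSi$. Orthogonality of martingale increments gives
\[
\sum_l\E\,\bd_l^\tp\bd_l\preceq n\bSi,\qquad\E\Big[\sum_{i>l}\bd_i\bd_i^\tp\Bigm|\cF_{l+1}\Big]\preceq\E[\bX\bX^\tp\mid\cF_{l+1}].
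\]
Inner products of positive semidefinite matrices are nonnegative, so
\begin{align*}
\E\lVert\bB\rVert^2&=\sum_l\E\lVert\bd_l^\tp\bd_l\rVert^2+2\sum_{l<i}\E\,(\bd_l\bd_l^\tp)\cdot(\bd_i\bd_i^\tp)\\
&\le4n^2\lVert\bSi\rVert^2+2\,\E\,\bB\cdot\bX\bX^\tp.
\end{align*}
Write $\E\,\bB\cdot\bX\bX^\tp=sn^2\lVert\bSi\rVert^2$. Since $\lVert\bX\bX^\tp\rVert=n\lVert\bSi\rVert$, the Cauchy--Schwarz inequality gives $s^2\le4+2s$, and thus $s\le4$. In other words,
\[
\sum_l\E\lVert\bX^\tp\bd_l/n\rVert^2\le4\lVert\bSi\rVert^2.
\]
Also $\sum_l\lVert\bQ_{l+1}-\bQ_l\rVert^2\le\lVert\bQ_k-\bQ_0\rVert^2\le\lVert\bSi\rVert^2$. The triangle inequality yields $\sum_l\E\lVert\bA_{l+1}-\bA_l\rVert^2\le9\lVert\bSi\rVert^2$. Expanding these squares and using \eqref{orth},
\begin{equation}\label{Asmall}
\sum_{l=0}^k\E\lVert\bA_l\rVert^2\le9\lVert\bSi\rVert^2+8k\epsilon/\zeta^2.
\end{equation}

\textit{Step 4: equal levels.} Let $\tau_l=\E[\lVert\widetilde\bR_{12}\rVert^2\mid\ell_{12}=l]$. We split the event $\{\ell_{12}=\ell_{13}=l\}$ into two parts.

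The part where $\ell_{23}>l$ equals $\{\ell_{12}=l,\ell_{23}>l\}$, so it has probability $\zeta(1-\zeta_{l+1})/2$ by \ref{C3}. On it, the conditional mean of $\widetilde\bR_{12}\cdot\widetilde\bR_{13}$ is at most $\tau_l$, by the Cauchy--Schwarz inequality.

The part where $\ell_{23}=l$ has the remaining probability $\zeta(\zeta+\zeta_{l+1})/2$. On it, the three replicas are independent given $\cF_l$, and the conditional mean equals $\E\lVert\bA_l\rVert^2$.

Now \eqref{GGc} with $\bff=\frac12\widetilde\bR_{12}\one_{\ell_{12}=l}$ gives
\[
\tau_l\le(1-\zeta_{l+1})\tau_l+(\zeta+\zeta_{l+1})\E\lVert\bA_l\rVert^2+4\epsilon/\zeta.
\]
As $\zeta_{l+1}\ge\zeta$, we get $\tau_l\le2\E\lVert\bA_l\rVert^2+4\epsilon/\zeta^2$. Multiply by $\zeta$, sum over $l$ and apply \eqref{Asmall}.
\end{proof}

\section{Growing rank: The mesoscopic cavity method}\label{s4}

Let $B,k,T,N$ be as in Proposition~\ref{propL}. Fix $(\bSi,\bS)\in\cD_B$ with $\bSi$ invertible, and set $\bh:=\kappa\bX_0\bS^\tp$. When $\bh$ is paired with a subset of the rows, we mean the corresponding rows of $\bh$. Split the rows into consecutive blocks of sizes
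\[
b_1,\dots,b_L\in[k^2M,2k^2M],\qquad n_j:=b_1+\dots+b_j,\qquad n_L=N.
\]

\subsection{Freezing the self-overlap of each block}\label{s4.1}

For a block $\by\in\R^{b\times M}$, let $\br(\by)=\by^\tp\by/b$ and $e(\by)=\lVert\br(\by)-\bSi\rVert^2$. Choose measurably a polar decomposition $\by=\sqrt b\,\bm{O}\,\br(\by)^{1/2}$ with $\bm{O}^\tp\bm{O}=I_M$, and set $\widehat\by:=\sqrt b\,\bm{O}\bSi^{1/2}$. Then $\br(\widehat\by)=\bSi$ exactly. This plays the role of the modification of spins in \cite{PVS}.

For positive semidefinite matrices, $\lVert\bA^{1/2}-\bB^{1/2}\rVert_4^4\le\lVert\bA-\bB\rVert^2$; see \cite[Theorem~X.1.3]{Bhatia}. Hence
\begin{equation}\label{polar}
\lVert\widehat\by-\by\rVert_4^4\le b^2e(\by),\qquad\lVert\widehat\by-\by\rVert^2\le b\sqrt{Me(\by)}.
\end{equation}
Let $\mu_j$ be the image of $\exp(-Tb_je(\by)/2)\,\de P^{\otimes b_j}(\by)$ under $\by\mapsto\widehat\by$, and define
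\[
\Phi:=\E\ln\int e^{G_N(\bX)+\bh\cdot\bX}\,\de(\mu_1\otimes\dots\otimes\mu_L)(\bX).
\]

\begin{lemma}[Reduction to frozen blocks]\label{lemfreeze}
We have
\[
NMF_{N,M}\ge\Phi-NV(\bSi)-\frac{\kappa N}2\lVert\bS\rVert^2-CNMk^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\bX$ have blocks $\by_j$, let $\widehat\bX$ have blocks $\widehat\by_j$, and put $\bar e=N^{-1}\sum_jb_je(\by_j)$. By \eqref{polar} and Jensen's inequality,
\[
\lVert\widehat\bX-\bX\rVert^2\le N\sqrt{M\bar e},\qquad\lVert\bR_{11}-\bSi\rVert^2\le\bar e.
\]
The columns of $\widehat\bX$ have norm at most $\sqrt N$, and $\lVert\bh\rVert\le C\cL\sqrt{NM}$. Using $\lVert\bR_{10}\rVert^2\ge2\bS\cdot\bR_{10}-\lVert\bS\rVert^2$, \eqref{Glip} and \ref{H3}, we get
\begin{multline*}
H_N(\bX)\ge G_N(\widehat\bX)+\bh\cdot\widehat\bX-NV(\bSi)-\frac{\kappa N}2\lVert\bS\rVert^2\\
-N\big(C\cL M^{3/4}\bar e^{1/4}+C\sqrt{M\bar e}+K\bar e\big).
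\end{multline*}
Since $T\ge4K$, Young's inequality bounds the last bracket by $T\bar e/2+C\cL^{4/3}MT^{-1/3}$. Exponentiate, integrate and take $\E\ln$.
\end{proof}

\subsection{The block cavity bound}\label{s4.2}

Let $\Pi$ be the set of paths with $k$ levels and $\bQ_k\preceq\bSi$. For $\pi\in\Pi$, we have $\lVert\bq_l\rVert\le C\sqrt M$. Define
\begin{align*}
\Psi_j(\pi)&:=\E\ln\sum_\alpha v_\alpha\int e^{(\bW^\alpha+\bh)\cdot\by}\,\de\mu_j(\by),\\
\cA_j(\pi)&:=\Psi_j(\pi)+\frac{b_j}2\Big(\xi(\bSi)-\bq_k\cdot\bSi+\zeta\sum_l\theta(\bQ_l)\Big).
\end{align*}

\begin{proposition}[Mesoscopic Aizenman--Sims--Starr scheme]\label{propcav}
We have
\[
\Phi\ge\sum_{j=1}^L\inf_{\pi\in\Pi}\cA_j(\pi)-CNMk^{-1/2}.
\]
\end{proposition}

\begin{proof}
Set $\eta=k^{-2}$ and $\delta=k^{-5}$, so that $\delta\le\eta/4$.

\textit{Step 1: choosing the perturbation.} Fix $j\ge1$ and write $n=n_j$. Give each vertex of the cascade a standard Gaussian $n\times M$ matrix, and let $\bZ_l^\alpha$ be the one at depth $l$ on the way to $\alpha$. For positive definite $M\times M$ matrices $\ba=(\ba_0,\dots,\ba_k)$, let
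\begin{align*}
H_{\ba}(\bX,\alpha)&:=\sum_{l=0}^k\bZ_l^\alpha\cdot\bX\ba_l^{1/2},\\
\Phi_j(\ba)&:=\E\ln\sum_\alpha v_\alpha\int e^{G_n(\bX)+\bh\cdot\bX+H_{\ba}(\bX,\alpha)}\,\de(\mu_1\otimes\dots\otimes\mu_j).
\end{align*}
Define $\Phi_0^*:=0$ and
\begin{gather*}
\Phi_j^*:=\max\big\{\Phi_j(\ba)-nJ(\ba):\ \ba_l\succeq\tfrac12\eta\bSi\text{ for all }l\big\},\\
J(\ba):=\frac1{4\eta}\sum_l\lVert\ba_l-\eta\bSi\rVert^2.
\end{gather*}
The maximum exists because Jensen's inequality gives
\begin{equation}\label{anneal}
\Phi_j(\ba)\le\Phi_j(0)+\frac n2\sum_l\ba_l\cdot\bSi.
\end{equation}

From now on $\ba$ is a maximizer, and $\pi=(\bQ_l)\in\Pi$ is the path \eqref{levelmean} of the system at $\ba$. Gaussian integration by parts shows that the gradient of $\Phi_j$ in $\ba_l$ is $n\bD_l/2$, where
\[
\bD_l:=\bSi-\E\langle\bR_{12}\one_{\ell_{12}\ge l}\rangle=\bSi-\zeta\sum_{i\ge l}\bQ_i,\qquad0\preceq\bD_l\preceq\bSi.
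\]
The gradient of $\Phi_j-nJ$ is therefore $\frac n{2\eta}\big(\eta(\bSi+\bD_l)-\ba_l\big)$. It points from $\ba_l$ towards an admissible matrix, so it must vanish. Thus
\begin{equation}\label{aopt}
\ba_l=\eta(\bSi+\bD_l),\qquad\eta\bSi\preceq\ba_l\preceq2\eta\bSi,\qquad J(\ba)\le CM/k.
\end{equation}
Maximality now gives, for every admissible $\ba'$,
\begin{equation}\label{touch}
\Phi_j(\ba')-\Phi_j(\ba)\le n\sum_l\Big(\frac12\bD_l\cdot(\ba_l'-\ba_l)+\frac1{4\eta}\lVert\ba_l'-\ba_l\rVert^2\Big).
\end{equation}

\textit{Step 2: adding a block.} Let $j<L$ and $b=b_{j+1}$, and keep $\pi$ fixed. Let $\varphi(t,\ba')$ be the free entropy of the cascade system with measure $\mu_1\otimes\dots\otimes\mu_{j+1}$ on $(\bX,\by)$ and Hamiltonian
\[
\sqrt t\,G_{n+b}(\bX,\by)+\sqrt{1-t}\,\big(G_n(\bX)+\bW^\alpha\cdot\by\big)+\bh\cdot(\bX,\by)+H_{\ba'}(\bX,\alpha).
\]
Here $(\bX,\by)$ is the stacked matrix, and all Gaussian terms are independent. At $t=0$ the system splits. At $t=1$ it lacks only the perturbation of $\by$, whose addition increases the free entropy by Jensen's inequality. Hence
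\begin{equation}\label{ends}
\varphi(0,\ba')=\Phi_j(\ba')+\Psi_{j+1}(\pi),\qquad\varphi(1,\ba')\le\Phi_{j+1}(\ba').
\end{equation}

Write $\br_{12}=\by_1^\tp\by_2/b\in\cB$. Then $\partial_t\varphi=\frac12\E\langle c_{11}-c_{12}\rangle$, where $c_{11}=b\xi(\bSi)-b\,\bq_k\cdot\bSi$ and
\begin{align*}
c_{12}&=(n+b)\,\xi\Big(\frac{n\bR_{12}+b\br_{12}}{n+b}\Big)-n\xi(\bR_{12})-b\,\bq_{\ell_{12}}\cdot\br_{12}\\
&=b\big(\xi'(\bR_{12})-\bq_{\ell_{12}}\big)\cdot\br_{12}-b\,\theta(\bR_{12})+\mathrm{O}\Big(\frac{b^2M}{n+b}\Big).
\end{align*}
The second line is Taylor's formula at $\bR_{12}$, using $\lVert\br_{12}-\bR_{12}\rVert^2\le CM$. By \eqref{xilip},
\begin{equation}\label{deriv}
\big|\partial_t\varphi-\cA_{j+1}(\pi)+\Psi_{j+1}(\pi)\big|\le Cb\sqrt M\,\E\big\langle\lVert\bR_{12}-\bQ_{\ell_{12}}\rVert\big\rangle+\frac{Cb^2M}{n+b}.
\end{equation}
In particular, $|\partial_t\varphi|\le CbM$ for all $t$ and $\ba'$. Together with \eqref{ends}, this gives
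\begin{equation}\label{transfer}
\varphi(t,\ba')-\varphi(t,\ba)\le\Phi_j(\ba')-\Phi_j(\ba)+CbM.
\end{equation}

\textit{Step 3: concentration along the interpolation.} Suppose that $n\ge k^{16}M$. Fix $t$ and $l$, and let $\langle\,\cdot\,\rangle$ refer to the system at $(t,\ba)$. Define the $M\times M$ matrix
\[
\bG_l(\bX,\alpha):=\frac1n\bX^\tp\bZ_l^\alpha\ba_l^{-1/2}.
\]
For a fixed $\bff\in\cB$, let $\widehat Z_{\bff}$ be the partition function, with weights $w_\alpha$, after $\delta n\,\bff\cdot\bG_l$ is added to the Hamiltonian. This replaces $\ba_l^{1/2}$ by $\ba_l^{1/2}+\delta\bff\ba_l^{-1/2}$. In law, it therefore replaces $\ba_l$ by
\[
\ba_l'=\ba_l+\delta(\bff+\bff^\tp)+\delta^2\bff\ba_l^{-1}\bff^\tp.
\]
The definition of $\cB$ and \eqref{aopt} give
\[
\bff+\bff^\tp\succeq-2\bSi,\qquad0\preceq\bff\ba_l^{-1}\bff^\tp\preceq\bSi/\eta.
\]
Thus $\ba'$ is admissible and $\lVert\ba_l'-\ba_l\rVert\le3\delta\lVert\bSi\rVert$. By \eqref{touch} and \eqref{transfer},
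\begin{equation}\label{mgf}
\E\ln\widehat Z_{\bff}-\E\ln\widehat Z_0-\delta n\,\bff\cdot\bD_l\le Cn\delta^2M/\eta+CbM.
\end{equation}

A volume argument provides $\cN\subset\cB$ with $|\cN|\le5^{M^2}$ and $\cB\subset\cN+\frac12\cB$. For every matrix $\bA$, it follows that $\sup_\cB|\bff\cdot\bA|\le2\max_\cN\bff\cdot\bA$.

The squared gradient of each perturbed Hamiltonian in the root mark is at most
\[
(n+b)\xi(\bSi)+b\,\bq_0\cdot\bSi+n\,\ba_0'\cdot\bSi+\kappa^2(n+b)\,\bSi\cdot\bS\bS^\tp\le CnM.
\]
Jensen's inequality, \eqref{mgf} and Lemma~\ref{lemfluc} yield
\begin{align*}
\delta n\,\E\Big\langle\max_\cN\bff\cdot(\bG_l-\bD_l)\Big\rangle&\le\E\ln\sum_{\bff\in\cN}\frac{\widehat Z_{\bff}}{\widehat Z_0}e^{-\delta n\bff\cdot\bD_l}\\
&\le C\big(n\delta^2M/\eta+bM+M\sqrt{nM}+kM^2\big).
\end{align*}
Consequently,
\begin{equation}\label{Gconc}
\E\Big\langle\sup_\cB|\bff\cdot(\bG_l-\bD_l)|\Big\rangle\le CM\Big(\frac\delta\eta+\frac1\delta\Big(\frac bn+\sqrt{\frac Mn}+\frac{kM}n\Big)\Big)\le\frac{CM}{k^3}.
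\end{equation}

\textit{Step 4: synchronization.} Now let $\bff$ be a $\cB$-valued function of $(\bR_{12},\ell_{12})$. Gaussian integration by parts in the matrices $\bZ_l^\alpha$ gives
\[
\E\big\langle\bff\cdot\bG_l(\bX_1,\alpha_1)\big\rangle=\E\big\langle\bff\cdot\big(\bSi+\bR_{12}\one_{\ell_{12}\ge l}-2\bR_{13}\one_{\ell_{13}\ge l}\big)\big\rangle.
\]
Subtract $\E\langle\bff\cdot\bD_l\rangle$ and use \eqref{Gconc}. This is \eqref{GGid} with $\epsilon=CM/k^3$. Theorem~\ref{thmsync} therefore gives, for every $t$ and with the same path $\pi$,
\[
\E\big\langle\lVert\bR_{12}-\bQ_{\ell_{12}}\rVert^2\big\rangle\le CM/k.
\]

\textit{Step 5: summation.} We have $\Phi_{j+1}^*\ge\Phi_{j+1}(\ba)-(n+b)J(\ba)$. Integrate \eqref{deriv} at $\ba'=\ba$, and use \eqref{aopt} and \eqref{ends}. When $n_j\ge k^{16}M$, we obtain
\[
\Phi_{j+1}^*-\Phi_j^*\ge\inf_\Pi\cA_{j+1}-Cb_{j+1}Mk^{-1/2}.
\]
For smaller $j\ge1$, the same inequality holds with error $Cb_{j+1}M$, by the trivial bound on \eqref{deriv}. It also holds with this error for $j=0$, since Jensen's inequality gives $\Phi_1^*\ge\Phi_1(\eta\bSi,\dots,\eta\bSi)\ge\Psi_1(0)$. These initial blocks contain at most $k^{16}M+2k^2M\le CN/k$ rows.

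Finally, \eqref{anneal} and \eqref{aopt} give $\Phi_L^*\le\Phi+CNM/k$. Summing over $j$ proves the proposition.
\end{proof}

\subsection{From blocks back to rows}\label{s4.3}

\begin{lemma}[The one-block functional]\label{lemrows}
For every $j$ and every $\pi\in\Pi$,
\[
\frac{\Psi_j(\pi)}{b_j}-\frac12\bq_k\cdot\bSi\ge\inf_{\bL}\Big\{\psi(\pi,\bL,\bS)-\bL\cdot\bSi+\frac{\lVert\bL\rVert^2}{4T}\Big\}-CMk^{-1/2}.
\]
\end{lemma}

\begin{proof}
Write $b=b_j$. The function $\psi$ is convex and differentiable in $\bL$. Its gradient is the second moment matrix $\bSi'=\E\langle\bx\bx^\tp\rangle\in\cS_M$ of the one-row cascade system. The infimum is therefore attained, at a point where
\begin{equation}\label{Lopt}
\bL=2T(\bSi-\bSi').
\end{equation}

With this $\bL$, consider the cascade system with measure $P^{\otimes b}$ and Hamiltonian
\[
(\bW^\alpha+\bh)\cdot\by+b\big(\bL-\tfrac12\bq_k\big)\cdot\br(\by).
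\]
It splits over rows. Its free entropy is thus $b\psi$, and under $\E\langle\,\cdot\,\rangle$ the rows of $\by$ are i.i.d.\ with second moment matrix $\bSi'$. Setting $\bar e=\E\langle e(\by)\rangle$, we get
\begin{equation}\label{ebar}
\lVert\bSi-\bSi'\rVert^2\le\bar e\le\lVert\bSi-\bSi'\rVert^2+M^2/b.
\end{equation}

Let $\bm\Delta=\widehat\by-\by$. By the definition of $\mu_j$ and Jensen's inequality,
\begin{equation}\label{jensen}
\Psi_j(\pi)\ge b\psi+\E\big\langle(\bW^\alpha+\bh)\cdot\bm\Delta\big\rangle-\frac{Tb}2\bar e-b\big(\bL-\tfrac12\bq_k\big)\cdot\bSi'.
\end{equation}
Gaussian integration by parts gives
\[
\E\langle\bW^\alpha\cdot\bm\Delta\rangle=\E\big\langle\bq_k\cdot\bm\Delta_1^\tp\by_1-\bq_{\ell_{12}}\cdot\bm\Delta_1^\tp\by_2\big\rangle.
\]
We have $\E\langle\lVert\by\rVert_4^4\rangle\le Cb^2(M+\bar e)$ and $\E\lVert\bh\rVert^2\le CbM$ on this block. By H\"older's inequality and \eqref{polar},
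\[
\big|\E\big\langle(\bW^\alpha+\bh)\cdot\bm\Delta\big\rangle\big|\le Cb\sqrt M\,\bar e^{1/4}(M+\bar e)^{1/4}.
\]
Next, $|\bq_k\cdot(\bSi'-\bSi)|\le C\sqrt{M\bar e}$, and \eqref{Lopt} gives
\[
-\bL\cdot\bSi'=-\bL\cdot\bSi+\frac{\lVert\bL\rVert^2}{4T}+T\lVert\bSi-\bSi'\rVert^2.
\]
Insert these relations in \eqref{jensen} and use \eqref{ebar}. The left-hand side of the lemma minus the infimum is then at least
\[
\frac T2\bar e-\frac{TM^2}b-CM^{3/4}\bar e^{1/4}-C\sqrt{M\bar e}\ \ge\ -\frac{TM}{k^2}-CMT^{-1/3},
\]
by Young's inequality. Both terms on the right are of order $Mk^{-1/2}$.
\end{proof}

\subsection{Proof of Proposition \ref{propL} and Theorem \ref{thm1}}\label{s4.4}

\begin{proof}[\textbf{Proof of Proposition \ref{propL}}]
For invertible $\bSi$, Lemma~\ref{lemfreeze}, Proposition~\ref{propcav} and Lemma~\ref{lemrows} combine to give
\[
MF_{N,M}\ge\cP_T(\bSi,\bS)-CMk^{-1/2}.
\]
The constant does not depend on the smallest eigenvalue of $\bSi$. Relation \eqref{Lopt} holds for every path and every $\bSi\in\cS_M$, so the infimum defining $\cP_T$ may be restricted to $\lVert\bL\rVert\le4TM$. The functions of $\bSi$ in this infimum are then equicontinuous. A singular $\bSi$ is handled by using $(1-s)\bSi+sI_M$ and letting $s\to0$.
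\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
Fix $M$, the two priors and $V$. For $B\ge B_0$, let $u_B(k)=M^{-1}\sup_{\cD_B}\cP_{k^{3/2}}$. Propositions~\ref{propU} and~\ref{propL} give
\begin{equation}\label{sandwich}
|F_{N,M}-u_B(k)|\le C_Bk^{-1/2}\qquad\text{for }k\ge4K,\ N\ge k^{17}M.
\end{equation}
Hence $F_{N,M}$ converges as $N\to\infty$ to a limit $F_\infty$, and $u_B(k)\to F_\infty$ as $k\to\infty$.

The functions $\cP_T$ are upper semicontinuous and decrease to $\inf_{\pi,\bL}\cP$ as $T\to\infty$. Their suprema over the compact set $\cD_B$ therefore converge, and
\[
MF_\infty=\sup_{\cD_B}\inf_{\pi,\bL}\cP.
\]
This holds for every $B\ge B_0$, so $F_\infty=\phi_M$.

Now take $B=B_0$ and $k=\lfloor(N/M)^{1/17}\rfloor$. If $k\ge4K$, then \eqref{sandwich} and its limit as $N\to\infty$ give $|F_{N,M}-\phi_M|\le2C_{B_0}k^{-1/2}$. Otherwise $N/M$ is bounded by a constant, and the claim follows because $|F_{N,M}|$ and $|\phi_M|$ are at most $C$ by \eqref{apriori}.
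\end{proof}

\section{Relating the rank-\texorpdfstring{$M$}{M} formula to a scalar one}\label{s5}

By Theorem~\ref{thm1}, it suffices to study $\phi_M$. We may therefore let $N\to\infty$ at fixed $M$, and we no longer need uniform estimates. We give each column its own list of $d$ spikes and show that the columns then decorrelate, so that their repulsion costs nothing. We assume \eqref{iid} throughout.

\subsection{Sharing the spikes}\label{s5.1}

The construction uses the anticommuting signing of the hypercube, familiar from Clifford algebras and from \cite{Huang}.

\begin{lemma}[An orthogonal design]\label{lemdesign}
Let $M$ be a multiple of $2^d$ and $\bx_0\sim P_0^{\otimes M}$. There are $u^1,\dots,u^M\in\R^d$, each listing $d$ distinct coordinates of $\bx_0$ with deterministic signs, such that
\[
\E\,\chi(u^c)\chi(u^{c'})=0
\]
for all $c\ne c'$ and every bounded odd function $\chi:\R^d\to\R$.
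\end{lemma}

\begin{proof}
Split the indices into copies of $(\mathbb{Z}/2\mathbb{Z})^d$, with standard basis $e_1,\dots,e_d$. Within each copy, set
\[
u^c_i:=(-1)^{c_1+\dots+c_{i-1}}x_{0,c+e_i}.
\]
It suffices to show that $(u^c,u^{c'})$ and $(u^{c'},-u^c)$ have the same law. This is clear when the two lists share no coordinate.

Otherwise $c'=c+e_i+e_j$ for some $i<j$. In that case $(u^{c'}_i,u^{c'}_j)=\pm(u^c_j,-u^c_i)$, and the other entries of the two lists come from distinct coordinates of $\bx_0$. The map $(y,z)\mapsto\pm(z,-y)$ preserves $P_0^{\otimes2}$, and its square is minus the identity. This proves the equality in law.
\end{proof}

\subsection{Decorrelation of two columns}\label{s5.2}

In this subsection $P_0$ has finite support. Let $\bu=(u_1,\dots,u_N)$ have i.i.d.\ entries with law $P_0^{\otimes d}$. The one-column Hamiltonian is
\[
H(\bx;g_N,\bu):=g_N(\bx)+\frac\kappa{2N}\Big\lVert\sum_ix_iu_i\Big\rVert^2-\frac\nu{2N}\lVert\bx\rVert^4.
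\]
By Theorem~\ref{thm1}, its partition function $Z$ satisfies $N^{-1}\E\ln Z\to\phi_{1,d}$.

Let $\bar\bx$ be the average of $\bx$ over the signed permutations of the $N$ coordinates that fix $\bu$. It has the form $\chi(\bu):=(\chi(u_i))_{i\le N}$ for an odd function $\chi$ with values in $[-1,1]$. We need all columns to use approximately the same $\chi$. For a given $\chi$, let $Z_\chi$ be the partition function of $H-\Xi$, where
\[
\Xi:=\lVert\bar\bx-\chi(\bu)\rVert^2.
\]

Let $\chi$ range over a grid of mesh $N^{-1/2}$. The grid has $N^{\mathrm{O}(1)}$ points, and $Z\le e\sum_\chi Z_\chi$. Changing one $u_i$ changes $H$ by $\mathrm{O}(1)$. The same holds for $\Xi$, since it is a sum over the classes $I=\{i:u_i=\pm v\}$, $v\ne0$, of the terms
\[
\frac1{|I|}\Big(\sum_{i\in I}\pm\big(x_i-\chi(u_i)\big)\Big)^2.
\]
By Gaussian concentration and bounded differences, each $\ln Z_\chi$ is sub-Gaussian with variance proxy $\mathrm{O}(N)$. Hence there is a deterministic $\chi=\chi_N$ such that
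\begin{equation}\label{profile}
0\le\E\ln Z-\E\ln Z_\chi=\E\ln\langle e^\Xi\rangle=\mathrm{o}(N),
\end{equation}
where $\langle\,\cdot\,\rangle$ is the Gibbs average for $H-\Xi$. We fix this $\chi$.

\begin{lemma}[Decorrelation]\label{lemchaos}
Let $(u_i,u_i')_{i\le N}$ be i.i.d.\ copies of a pair $(u^c,u^{c'})$ from Lemma~\ref{lemdesign}. Let $g_N,g_N'$ be copies of the Gaussian Hamiltonian whose coefficients have correlation $t$. Let $\langle\,\cdot\,\rangle_t$ be the product of the Gibbs measures for $H-\Xi$ associated with $(g_N,\bu)$ and $(g_N',\bu')$. With $R=\bx\cdot\bx'/N$, we have $\E\langle R^2\rangle_t\to0$ for every $t\in[0,1)$.
\end{lemma}

\begin{proof}
We combine Lata{\l}a's interpolation \cite[\S1.4]{TalBook} with a Hermite expansion, in the spirit of Chatterjee's proof of disorder chaos \cite{Chatterjee}.

\textit{Step 1: $t=0$.} Decompose
\begin{multline*}
NR=(\bx-\bar\bx)\cdot\bx'+\bar\bx\cdot(\bx'-\bar\bx')+\chi(\bu)\cdot\chi(\bu')\\
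+(\bar\bx-\chi(\bu))\cdot\bar\bx'+\chi(\bu)\cdot(\bar\bx'-\chi(\bu')).
\end{multline*}
Under $\E\langle\,\cdot\,\rangle_0$ and given $\bu,\bu'$, the vectors $\bx,\bx'$ are independent. Their laws are invariant under the signed permutations fixing $\bu$ and $\bu'$, respectively, because $P_X$ is symmetric and $g_N$ is isotropic. The bounded differences inequality for random permutations and signs shows that the first two terms are centered and sub-Gaussian with variance proxy $\mathrm{O}(N)$. So is the third, by Lemma~\ref{lemdesign} and Hoeffding's inequality. The squares of the last two terms are at most $N\Xi$ and $N\Xi'$.

By H\"older's inequality, Jensen's inequality and \eqref{profile}, there is therefore $\gamma>0$ such that $\E\ln\langle e^{\gamma NR^2}\rangle_0=\mathrm{o}(N)$.

\textit{Step 2: small $t$.} Let $\varphi(t)=\E\ln\langle e^{(\gamma-\xi(1)t)NR^2}\rangle_t$, and let $\langle\,\cdot\,\rangle'$ be the correspondingly tilted average. Gaussian integration by parts gives
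\[
\varphi'(t)=N\E\big\langle\xi(R)-\xi(\bx_1\cdot\bx_2'/N)-\xi(1)R^2\big\rangle'\le0,
\]
because $0\le\xi(r)\le\xi(1)r^2$ on $[-1,1]$. Whenever $\xi(1)t\le\gamma/2$, it follows that
\[
\tfrac12\gamma N\E\langle R^2\rangle_t\le\varphi(t)\le\varphi(0)=\mathrm{o}(N).
\]

\textit{Step 3: all $t<1$.} We have $\E\langle R^2\rangle_t=\E\,\bA(g_N,\bu)\cdot\bA(g_N',\bu')$, where $\bA=\langle\bx\bx^\tp\rangle/N$ has norm at most $1$. Expand $\bA$ in Hermite polynomials of the Gaussian coefficients. By the Cauchy--Schwarz inequality, $\E\langle R^2\rangle_t$ is a power series in $t$ whose coefficients have absolute sum at most $1$. These series are uniformly bounded on the complex unit disc and tend to zero on an interval. By Vitali's theorem they tend to zero on the whole open disc.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}\label{s5.3}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
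Dropping the off-diagonal entries from $\lVert\bR_{11}\rVert^2$ increases $H_N$ and decouples the columns. Hence $\phi_M\le\phi_{1,M}\le\phi_\infty$. Also $\phi_\infty<\infty$, since $\limsup_N\lVert\bX_0\rVert_{\mathrm{op}}^2/N\le1$ for every fixed $M_0$.

For the converse, first let $M$ be a multiple of $2^d$ and let $P_0$ have finite support. Apply Lemma~\ref{lemdesign} to each row of $\bX_0$ to obtain $\bu^1,\dots,\bu^M$. For $t<1$, set $g^c=\sqrt t\,g_N+\sqrt{1-t}\,\widetilde g^c$, where the $\widetilde g^c$ are independent copies of $g_N$. Then
\[
\E\sup_{[-1,1]^N}|g^c-g_N|\le CN\sqrt{1-t}.
\]
In $\lVert\bR_{10}\rVert^2$, keep only the $d$ entries assigned to each column. This gives
\[
H_N(\bX)\ge\sum_c\big(H(\bX^c;g^c,\bu^c)-\Xi^c\big)-\sum_c\sup|g^c-g_N|-\frac{\nu N}2\sum_{c\ne c'}(\bR_{11})_{cc'}^2.
\]
Apply Jensen's inequality to the last term, under the product of the one-column Gibbs measures. Its contribution is $\mathrm{o}(N)$ by Lemma~\ref{lemchaos}. Using \eqref{profile}, and letting $N\to\infty$ and then $t\to1$, we obtain $\phi_M\ge\phi_{1,d}$.

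Rounding the signal symmetrically to a grid of mesh $s$ changes $\phi_M$ and $\phi_{1,d}$ by at most $C(M,d,\kappa)s$. The inequality therefore holds for every $P_0$.

For general $M\ge2^d$, let $M'$ be the largest multiple of $2^d$ not exceeding $M$. Drop the terms of $\lVert\bR_{10}\rVert^2$ that involve the last $M-M'$ columns of $\bX$ or of $\bX_0$. Then use Jensen's inequality to average those columns of $\bX$ under the prior. They are centered, so their squared overlaps with other columns have mean at most $1/N$. Thus
\[
M\phi_M\ge M'\phi_{M'}-\tfrac12\nu(M-M').
\]
Hence $\liminf_M\phi_M\ge\phi_{1,d}$ for every $d$, and $\phi_M\to\phi_\infty$. The first claim now follows from Theorem~\ref{thm1}.

Finally, $F_{N,M}$ is convex in $(\kappa,\nu)$, with
\[
\partial_\kappa F_{N,M}=\frac1{2M}\E\langle\lVert\bR_{10}\rVert^2\rangle,\qquad\partial_\nu F_{N,M}=-\frac1{2M}\E\langle\lVert\bR_{11}\rVert^2\rangle.
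\]
These derivatives converge wherever the limit is differentiable. The second claim follows by expanding the square, since $\E\lVert\bX_0^\tp\bX_0\rVert^2/(N^2M)=\rho^2+\mathrm{O}(M/N)$.
\end{proof}

\appendix
\section{The two examples}\label{appA}

\begin{proof}[\textbf{Proof of Proposition \ref{propex}}]
(i) Since $\lVert\bR_{11}\rVert^2=M+\lVert\bR_{11}-I_M\rVert^2$, we have
\[
F_{N,M}=-1+\frac1{NM}\ln\E_{\bX}e^{-N\lVert\bR_{11}-I_M\rVert^2},
\]
where $\bX$ is a uniform sign matrix. Jensen's inequality gives $-1-M/N\le F_{N,M}\le-1$, so $\phi_M=-1$.

Let $\bX'$ consist of the first $m=\lfloor M/2\rfloor$ columns, and condition on it. If at least $m/2$ eigenvalues of $\bX'^\tp\bX'/N$ are below $1/2$, then $N\lVert\bR_{11}-I_M\rVert^2\ge Nm/8$.

Otherwise $\bX'\bX'^\tp/N\succeq\bA/2$ for an orthogonal projection $\bA$ of rank at least $m/2$. In that case
\[
N\lVert\bR_{11}-I_M\rVert^2\ge\frac2N\sum_{c>m}\lVert\bX'^\tp\bX^c\rVert^2\ge\sum_{c>m}\lVert\bA\bX^c\rVert^2.
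\]
The summands are independent with mean at least $m/2$. For large $m$, the Hanson--Wright inequality \cite{Vershynin} gives $\E e^{-\lVert\bA\bX^c\rVert^2}\le e^{-c'm}$ with an absolute constant $c'>0$. In both cases the conditional expectation of $e^{-N\lVert\bR_{11}-I_M\rVert^2}$ is at most $e^{-cM^2}$, which proves (i).

(ii) Let $u\sim P_0^{\otimes d}$ and $m_d=\max_{\lVert s\rVert=1}\E|s\cdot u|$. By the law of large numbers,
\[
\max_{\bx\in\{-1,1\}^N}\frac1N\Big\lVert\sum_ix_iu_i\Big\rVert=\max_{\lVert s\rVert=1}\frac1N\sum_i|s\cdot u_i|\longrightarrow m_d.
\]
Hence $|\phi_{1,d}-\kappa m_d^2/2|\le C(\xi,\nu)$, uniformly in $d$ and $\kappa$.

The characteristic function of $P_0$ is $(3+\cos t)/4$. It exceeds $e^{-t^2/8}$ for $t\ne0$, as one sees by integrating
\[
\frac{\sin t}{3+\cos t}=\frac{\sin(t/2)\cos(t/2)}{1+\cos^2(t/2)}\le\frac12|\sin(t/2)|<\frac t4,\qquad t>0.
\]
The formula $\E|A|=\frac2\pi\int_0^\infty(1-\E\cos tA)\,t^{-2}\de t$ and compactness of the sphere now give $m_d<(2\pi)^{-1/2}$ for every $d$. On the other hand, $m_d\to(2\pi)^{-1/2}$ by the central limit theorem.

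Given $M$, choose $d$ with $m_d>m_M$. For all large $\kappa$, we then have $\phi_M\le\phi_{1,M}<\phi_{1,d}\le\phi_\infty$.
\end{proof}

\end{document}
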